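# A Short Proof of the Optimality System for the Penrose–Fife Model with State Constraints

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification.* 49K20, 35K59, 80A22.
*Keywords.* Penrose–Fife system, pointwise state constraints, adjoint state, implicit function theorem.

**Abstract**

We reprove the optimality system of Horn, Sokolowski and Sprekels for state-constrained control of the Penrose–Fife model in a smooth three-dimensional domain. As in their theorem, the latent heat is affine, the controls are regular, and a linearized Slater condition is assumed. The proof rests on one linear energy estimate.

## 1 Introduction

The subject of this note is the control of the Penrose–Fife system [11],

$$\phi_t=\kappa\Delta\phi-s_0'(\phi)-\frac{\lambda(\phi)}{T},\tag{1}$$

$$T_t=-m\Delta\Big(\frac1T\Big)-\lambda(\phi)\phi_t+v,\tag{2}$$

for an order parameter $\phi$ and a temperature $T$ on $Q=\Omega\times(0,t^*)$. The domain $\Omega\subset\mathbb R^3$ is bounded and smooth. With $\Sigma=\partial\Omega\times(0,t^*)$, the boundary and initial conditions are

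$$\partial_n\phi=0,\qquad \partial_nT+T=w\quad\text{on }\Sigma,\tag{3}$$

$$\phi(0)=\phi_0,\qquad T(0)=T_0.\tag{4}$$

Global solvability is studied in [6, 13], and control problems in [12, 8, 2]. For pointwise state constraints, Horn, Sokolowski and Sprekels [5, Theorem 1] derived an optimality system under a Slater condition. Most of their work goes into differentiating the solution map in a norm that dominates the supremum norm. This takes a stability estimate and three successive remainder estimates, which build on [12] and on uniform bounds from the existence theory.

We replace these steps by one linear estimate. The space in which [5] takes the control $v$ is a Banach algebra, and we use it for the states as well. In this algebra, the difference of two states solves a linear system that can be inverted by the $L^2$ theory of the heat equation. Uniqueness, differentiability and the adjoint state all follow from this inversion.

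The scheme of inverting the linearization, applying the implicit function theorem and transposing is well known. For state-constrained quasilinear problems see [10], and also [4]; those papers rely on maximal parabolic regularity in non-Hilbert spaces, which is not needed here. The multiplier argument is the usual one (cf. [1]), and inequality (8) below is a classical second energy inequality (cf. [7]). Differentiation in time and the coefficient $1/(T_1T_2)$ for differences of states both appear in [5]. What we add is the choice of spaces that lets one estimate do all the work, and a direct construction of the boundary form.

The standing assumptions are as follows.

- The constants $\kappa,m$ are positive, and $\lambda$ is affine, with slope $\lambda'$ of either sign.
- $s_0\in C^3(D)$ for an open interval $D$. The cases (A) and (B) of [5] are covered by $D=\mathbb R$ and $D=(0,1)$.

We write $\|\cdot\|$ and $\|\cdot\|_j$ for the norms of $L^2(\Omega)$ and $H^j(\Omega)$, and abbreviate $H^i(0,t^*;H^j(\Omega))$ to $H^i(H^j)$. The control spaces are those of [5],

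$$V=H^2(L^2)\cap H^1(H^2),\qquad W=H^2(0,t^*;H^{3/2}(\partial\Omega)).$$

Their subspaces of functions vanishing at $t=0$ are $V_0$ and $W_0$. We also need

$$E=H^1(L^2)\cap L^2(H^2),\qquad M=\{c\in C(\overline Q):c_t\in L^2(Q)\},$$

$$Z=\{f\in H^1(L^2):f(0)\in H^1(\Omega)\},\qquad \|f\|_Z^2=\|f(0)\|_1^2+\|f_t\|^2_{L^2(Q)}.$$

Thus $V=\{y:y,y_t\in E\}$. Apart from general functional analysis, we use only the following textbook facts (see [3, 7, 9]).

- **(F1)** $H^2(\Omega)$ is an algebra, multiplies $H^1(\Omega)$ into itself, and embeds compactly in $W^{1,3}(\Omega)$ and $C(\overline\Omega)$. Moreover $H^3(\Omega)\hookrightarrow C^1(\overline\Omega)$ and $E\hookrightarrow C([0,t^*];H^1)$.
- **(F2)** Let $\sigma\in\{0,1\}$. Under the boundary condition $\partial_nz+\sigma z=0$, one has $\|z\|_2\le C(\|\Delta z\|+\|z\|)$ for $z\in H^2(\Omega)$. Under the same condition, the heat equation has a solution in $E$ for every source in $L^2(Q)$ and every initial value in $H^1(\Omega)$.
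- **(F3)** There is a bounded linear map $R:H^{3/2}(\partial\Omega)\to H^3(\Omega)$ with $Rk=0$ and $\partial_nRk=k$ on $\partial\Omega$. Applied at each time, it maps $W_0$ boundedly into $V_0$.

**Proposition 1.** *$V$ is a Banach algebra under an equivalent norm, and $1/y\in V$ whenever $y\in V$ is positive on $\overline Q$. Moreover, $V$ embeds in $M$ and densely in $Z$.*

*Proof.* For $y\in V$ we have
$$y\in C([0,t^*];H^2)\subset C(\overline Q),\qquad y_t\in L^2(H^2)\cap C([0,t^*];H^1).$$
So for $y,z\in V$, (F1) bounds $(yz)_t=y_tz+yz_t$ in $L^2(H^2)$ and $(yz)_{tt}=y_{tt}z+2y_tz_t+yz_{tt}$ in $L^2(Q)$. For positive $y$, the chain rule gives $1/y\in C([0,t^*];H^2)$, and the same bounds apply to $(1/y)_t=-y_t/y^2$ and $(1/y)_{tt}=2y_t^2/y^3-y_{tt}/y^2$.

The embeddings are immediate. For density, note that $f\mapsto(f(0),f_t)$ identifies $Z$ with $H^1(\Omega)\times L^2(Q)$, and that smooth pairs come from elements of $V$. □

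Section 2 formulates the control problem, Section 3 contains the linear estimate and the differentiability of the state, and Section 4 derives the optimality system.

## 2 The Optimal Control Problem

Let $\mathcal O$ be the open set of pairs $(\phi,T)\in V^2$ with $\phi\in D$ and $T>0$ everywhere on $\overline Q$. A *state* for the control $(v,w)\in V\times W$ is a solution of (1)–(4) in $\mathcal O$. Proposition 3 will show that a control has at most one state.

Given $\hat\phi\in L^2(\Omega)$, $\hat T\in L^2(Q)$ and weights $\alpha_i\ge0$, the cost is

$$I(\phi,T;v,w)=\frac{\alpha_1}2\|\phi(t^*)-\hat\phi\|^2+\frac{\alpha_2}2\|T-\hat T\|^2_{L^2(Q)}+\frac{\alpha_3}2\|v\|^2_{L^2(Q)}+\frac{\alpha_4}2\|w\|^2_{L^2(\Sigma)}.$$

Let $\mathcal U_{\rm ad}\subset V\times W$ be a convex set whose members satisfy $w(0)=\partial_nT_0+T_0$. Differences of admissible controls then lie in $V\times W_0$. For constants $K_1<K_2$ and $K_3<K_4$, put

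$$\mathcal Y_{\rm ad}=\{(\zeta,\eta)\in C(\overline Q)^2:\ K_1\le\eta\le K_2,\ \ K_3\le\zeta\le K_4\}.$$

The interior of this convex set consists of the pairs for which all four inequalities are strict on $\overline Q$.

**Optimal Control Problem (CP).** Among the controls $(v,w)\in\mathcal U_{\rm ad}$ that have a state $(\phi,T)\in\mathcal Y_{\rm ad}$, minimize $I(\phi,T;v,w)$.

**Remarks:**

- The setting of [5] has further hypotheses on the data, under which, by a result quoted there from [6, 13], each admissible control has a state in a smoother class contained in $\mathcal O$. Since states are unique in $\mathcal O$, the problem of [5] is a special case of (CP). The proofs below do not use the existence theory.
- A *local solution* is a feasible control that is optimal among the feasible controls in some neighbourhood in $V\times W$.

The observation operator $S$ sends a control to its state, when there is one. We write $J(v,w)=I(S(v,w);v,w)$.

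## 3 Differentiability of the Observation Operator

For coefficients $a,b\in V$ and $c,d\in M$, define $L=(L_1,L_2)$ by

$$L_1(\psi,\theta)=\psi_t-\kappa\Delta\psi+c\psi+d\theta,\qquad L_2(\psi,\theta)=(\theta+b\psi)_t-\Delta(a\theta).\tag{5}$$

The maps $\partial_t:V\to Z$ and $\Delta:V_0\to Z$ are bounded, and so is multiplication $M\times V_0\to Z$. By Proposition 1, $L:V_0^2\to Z^2$ is therefore bounded, and it depends continuously, in operator norm, on $(a,b,c,d)\in V^2\times M^2$. Set

$$X=\{(\psi,\theta)\in V_0^2:\ \partial_n\psi=0,\ \ \partial_n\theta+\theta=0\text{ on }\Sigma\}.$$

**Proposition 2.** *If $a>0$ on $\overline Q$, then $L:X\to Z^2$ is an isomorphism.*

*Proof.* We first show that

$$\|(\psi,\theta)\|_{V^2}\le C\|L(\psi,\theta)\|_{Z^2}\qquad\text{for }(\psi,\theta)\in X.\tag{6}$$

All constants will depend on the coefficients only through upper bounds for their norms and a positive lower bound for $a$.

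*Step 1: The energy inequality.* Let $z\in E$ satisfy $\partial_nz+\sigma z=0$ with $\sigma\in\{0,1\}$, and let $e$ be either $\kappa$ or $a$. Expanding the square gives, for almost every $t$,

$$\int_\Omega\frac{|z_t-e\Delta z|^2}{e}=\int_\Omega\Big(\frac{z_t^2}{e}+e|\Delta z|^2\Big)+\frac d{dt}\Big(\|\nabla z\|^2+\sigma\|z\|^2_{L^2(\partial\Omega)}\Big).\tag{7}$$

The last term equals $-2\int_\Omega z_t\Delta z$, as one sees by expanding $z$ in eigenfunctions of the Laplacian. Integrate in time, and use (F2) together with $\|z(t)\|^2\le2\|z(0)\|^2+2t^*\int_0^t\|z_t\|^2$. The result is

$$[z]_t^2:=\|z(t)\|_1^2+\int_0^t\big(\|z_t\|^2+\|z\|_2^2\big)\le C\|z(0)\|_1^2+C\int_0^t\|z_t-e\Delta z\|^2.\tag{8}$$

*Step 2: Proof of (6).* Let $L(\psi,\theta)=(f,g)$. The functions $\xi=\psi_t$ and $\omega=\theta_t$ belong to $E$ and inherit the homogeneous boundary conditions. They satisfy

$$\xi_t-\kappa\Delta\xi=f_t-r_1,\qquad \xi(0)=f(0),$$

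$$\omega_t-a\Delta\omega=g_t-b\xi_t-r_2+r_3,\qquad \omega(0)=g(0)-b(0)f(0),$$

where

$$r_1=c_t\psi+c\xi+d_t\theta+d\omega,\qquad r_2=b_{tt}\psi+2b_t\xi-\Delta(a_t\theta),\qquad r_3=2\nabla a\cdot\nabla\omega+\omega\Delta a.$$

Put $N(t)=[\xi]_t^2+[\omega]_t^2$. Since $\psi$ and $\theta$ vanish initially, $\|\psi(t)\|_2^2+\|\theta(t)\|_2^2\le t^*N(t)$. Hence (F1) gives

$$\|r_1\|^2+\|r_2\|^2\le C\rho N,\qquad \rho=1+\|c_t\|^2+\|d_t\|^2+\|b_{tt}\|^2+\|b_t\|_2^2+\|a_t\|_2^2\in L^1(0,t^*).$$

By Hölder's inequality and the compact embeddings in (F1), for every $\varepsilon>0$,

$$\|r_3\|\le C\|a\|_2\big(\|\nabla\omega\|_{L^3}+\|\omega\|_{L^\infty}\big)\le\varepsilon\|\omega\|_2+C_\varepsilon\|\omega\|.$$

Now apply (8) to $\xi$ and to $\omega$:

$$[\xi]_t^2\le C\|(f,g)\|_{Z^2}^2+C\int_0^t\rho N,$$

$$[\omega]_t^2\le C\|(f,g)\|_{Z^2}^2+C[\xi]_t^2+C\varepsilon^2[\omega]_t^2+C_\varepsilon\int_0^t\rho N.$$

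Fix $\varepsilon$ with $C\varepsilon^2\le\frac12$ and insert the first inequality into the second. Gronwall's lemma then yields $N(t^*)\le C\|(f,g)\|^2_{Z^2}$, which implies (6).

*Step 3: Surjectivity.* For $0\le s\le1$, let $L^s$ have the coefficients $(1-s+sa,\,sb,\,sc,\,sd)$. Then $L^s=(1-s)L^0+sL$, and (6) holds uniformly in $s$. By the method of continuity [3, Theorem 5.2], $L$ is onto if $L^0$ is.

The operator $L^0$ consists of two uncoupled heat operators. Given $f\in Z$, use (F2) to solve $\xi_t-\kappa\Delta\xi=f_t$, $\partial_n\xi=0$, $\xi(0)=f(0)$ in $E$. Then $\psi=\int_0^t\xi$ lies in $V_0$ and satisfies $\psi_t-\kappa\Delta\psi=f$ and $\partial_n\psi=0$. The second component is solved in the same way with the Robin condition. □

**Proposition 3.** *A control has at most one state. If $(v,w)$ has the state $(\phi,T)$, then $(h,k)\mapsto S(v+h,w+k)$ is defined near the origin of $V\times W_0$ and is of class $C^1$ there, with values in $V^2$. The derivative $(\psi,\theta)=DS(v,w)(h,k)$ is the unique solution in $V_0^2$ of*

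$$\begin{aligned}
&\psi_t-\kappa\Delta\psi+\Big(s_0''(\phi)+\frac{\lambda'}T\Big)\psi-\frac{\lambda(\phi)}{T^2}\theta=0,\\
&\big(\theta+\lambda(\phi)\psi\big)_t-m\Delta\Big(\frac\theta{T^2}\Big)=h,\\
&\partial_n\psi=0,\qquad\partial_n\theta+\theta=k\quad\text{on }\Sigma.
\end{aligned}\tag{9}$$

*Proof.* Write (1)–(2) as $F(\phi,T)=(0,v)$, where

$$F(\phi,T)=\Big(\phi_t-\kappa\Delta\phi+s_0'(\phi)+\frac{\lambda(\phi)}T,\ \ T_t+\lambda(\phi)\phi_t+m\Delta\frac1T\Big).$$

For $y_i=(\phi_i,T_i)\in\mathcal O$, subtraction gives the exact identity

$$F(y_1)-F(y_2)=L[y_1,y_2](y_1-y_2).\tag{10}$$

Here $L[y_1,y_2]$ is the operator (5) with

$$a=\frac m{T_1T_2},\qquad b=\lambda\Big(\frac{\phi_1+\phi_2}2\Big),\qquad d=-\frac{\lambda(\phi_2)}{T_1T_2},$$

$$c=\frac{\lambda'}{T_1}+\int_0^1s_0''\big(\phi_2+\tau(\phi_1-\phi_2)\big)\,d\tau.$$

(For $b$, use that $\lambda(\phi)\phi_t$ is the time derivative of a quadratic polynomial in $\phi$.) These coefficients depend continuously on $(y_1,y_2)$, with values in $V^2\times M^2$. For the integral in $c$, this follows from the chain rule in $t$ and the local uniform continuity of $s_0''$ and $s_0'''$. For the other terms it follows from Proposition 1, because inversion is continuous in a Banach algebra.

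If $y_1,y_2$ are states for the same control, then $y_1-y_2\in X$. So (10) and Proposition 2 give $y_1=y_2$.

Now let $y=(\phi,T)$. By (10) and the continuity of the coefficients, $x\mapsto F(y+x)-F(y)$ is a $C^1$ map from a neighbourhood of $0$ in $V_0^2$ to $Z^2$, with derivative $L[y+x,y+x]$. Consider the equation

$$F\big(y+z+(0,Rk)\big)-F(y)=(0,h)$$

for $z\in X$, with parameters $(h,k)\in V\times W_0$. Its $z$-derivative at the origin is $L[y,y]:X\to Z^2$, which is an isomorphism. The implicit function theorem provides a $C^1$ solution $z(h,k)$ with $z(0,0)=0$, and $y+z(h,k)+(0,Rk)$ is the state of $(v+h,w+k)$. Differentiating at the origin gives (9), whose solution is unique by Proposition 2. □

Since $V\hookrightarrow C([0,t^*];H^2)$, this includes differentiability in the observation space of [5]. The linearized system printed in [5] is (9) with $\kappa=m=1$ and $\lambda(r)=-r$, whereas the state equations there have $\lambda(r)=r$. Both signs are covered here.

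## 4 Optimality Conditions

Fix a local solution $\bar u=(v,w)$ of (CP), with state $y=(\phi,T)$. From now on $L=L[y,y]$. For $u\in\mathcal U_{\rm ad}$ put

$$z(u)=DS(\bar u)(u-\bar u),\qquad j(u)=DJ(\bar u)(u-\bar u).$$

Both are affine in $u$. The Slater condition of [5] reads

**(S)** There is $u_0\in\mathcal U_{\rm ad}$ with $y+z(u_0)\in\operatorname{int}\mathcal Y_{\rm ad}$.

We begin with the multipliers. No $u\in\mathcal U_{\rm ad}$ satisfies both $j(u)<0$ and $y+z(u)\in\operatorname{int}\mathcal Y_{\rm ad}$. Otherwise, for small $s>0$, the admissible control $\bar u+s(u-\bar u)$ would cost less than $\bar u$, and by Proposition 3 its state would be

$$(1-s)y+s\big(y+z(u)+o(1)\big)\in\mathcal Y_{\rm ad},$$

where $o(1)$ refers to the supremum norm.

Thus the convex set $\{(j(u),y+z(u)):u\in\mathcal U_{\rm ad}\}$ misses the open convex set $(-\infty,0)\times\operatorname{int}\mathcal Y_{\rm ad}$ in $\mathbb R\times C(\overline Q)^2$. Separating them gives a number $\gamma$ and a pair $\pi=(\nu,\mu)$ of finite signed Radon measures on $\overline Q$, not both zero, such that

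$$\gamma j(u)+\langle\pi,y+z(u)\rangle\ge\gamma r+\langle\pi,x\rangle\qquad\text{for all }u\in\mathcal U_{\rm ad},\ r\le0,\ x\in\mathcal Y_{\rm ad}.$$

Letting $r\to-\infty$ shows that $\gamma\ge0$. Taking $r=0$, first with $u=\bar u$ and then with $x=y$, we obtain

$$\int(\zeta-\phi)\,d\nu+\int(\eta-T)\,d\mu\le0\qquad\forall(\zeta,\eta)\in\mathcal Y_{\rm ad},\tag{$*$}$$

$$\gamma j(u)+\langle\pi,z(u)\rangle\ge0\qquad\forall u\in\mathcal U_{\rm ad}.\tag{$**$}$$

Assume (S). If $\gamma$ were zero, then $\pi\ne0$, so $(*)$ would be strict at interior points. This would give $\langle\pi,z(u_0)\rangle<0$, contrary to $(**)$. We may therefore normalize $\gamma=1$. In terms of the bounded functional

$$\Gamma(\zeta,\eta)=\alpha_1\int_\Omega\big(\phi(t^*)-\hat\phi\big)\zeta(t^*)+\alpha_2\int_Q(T-\hat T)\eta+\int\zeta\,d\nu+\int\eta\,d\mu$$

on $C(\overline Q)^2$, condition $(**)$ becomes

$$\Gamma(z(u))+\alpha_3(v,h-v)_{L^2(Q)}+\alpha_4(w,k-w)_{L^2(\Sigma)}\ge0\qquad\forall u=(h,k)\in\mathcal U_{\rm ad}.\tag{11}$$

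Next we introduce the adjoint state, using the scalar product of $V$ as in [5]. Let $V_\sharp$ be the space of those $p\in V$ for which $g\mapsto(g,p)_V$ is bounded in the norm of $Z$. Since $V$ is dense in $Z$, this functional extends uniquely to $Z$, and we keep the notation $(g,p)_V$ for the extension. By the Riesz theorem in $V$, every bounded functional on $Z$ arises from exactly one $p\in V_\sharp$.

By Proposition 2, $\Gamma\circ L^{-1}$ is bounded on $Z^2$. Hence there is exactly one pair $(q,p)\in V_\sharp^2$ that solves the adjoint equation

$$(L_1(\zeta,\eta),q)_V+(L_2(\zeta,\eta),p)_V=\Gamma(\zeta,\eta)\qquad\forall(\zeta,\eta)\in X.\tag{12}$$

This is equation (61) of [5]. The test functions with $L(\zeta,\eta)\in V^2$, for which no extension is needed, already determine $(q,p)$ in $V^2$.

It remains to admit nonzero boundary data in (12). Choose smooth cut-offs $0\le\chi_i\le1$ that equal $1$ near $\partial\Omega$, vanish at distance at least $1/i$ from it, and satisfy $|\nabla\chi_i|\le Ci$. For $k\in W_0$ put $\eta_i=\chi_iRk\in V_0$. Then $\eta_i=0$ and $\partial_n\eta_i=k$ on $\Sigma$. Since $Rk\in C^1([0,t^*];C^1(\overline\Omega))$ vanishes on $\Sigma$,

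$$|\eta_i|+|\partial_t\eta_i|\le C/i,\qquad|\nabla\eta_i|\le C\qquad\text{on }\overline Q.\tag{13}$$

Write $L_{22}\eta=\eta_t-m\Delta(\eta/T^2)$, and define the *boundary form*

$$\ell(k,p)=-\lim_{i\to\infty}(L_{22}\eta_i,p)_V,\tag{14}$$

whenever the limit exists. It is bilinear and involves neither the cost nor the multipliers.

**Proposition 4.** *Let $(q,p)$ solve (12). Then $\ell(k,p)$ exists for every $k\in W_0$. For all $(\zeta,\eta)\in V_0^2$ with $\partial_n\zeta=0$ and $\partial_n\eta+\eta=k$,*

$$\Gamma(\zeta,\eta)=(L_1(\zeta,\eta),q)_V+(L_2(\zeta,\eta),p)_V+\ell(k,p).\tag{15}$$

*Proof.* Every $k\in W_0$ occurs, for instance with $(\zeta,\eta)=(0,Rk)$. Since $(\zeta,\eta-\eta_i)\in X$, equation (12) gives

$$\Gamma(\zeta,\eta)-\Gamma(0,\eta_i)=(L_1(\zeta,\eta)-d\eta_i,\,q)_V+(L_2(\zeta,\eta),p)_V-(L_{22}\eta_i,p)_V.$$

By (13), $\Gamma(0,\eta_i)\to0$ and $d\eta_i\to0$ in $Z$. So the last term converges too, and (15) follows. □

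**Remarks:**

- In [5], $\ell$ is introduced through a Green formula $(L_{22}\eta,p)_V=\mathcal A(\eta,p)-\ell(\partial_n\eta+\eta,p)$, without a closed expression. If this formula is used to define $\mathcal A$, then (15) is the form of the adjoint equation into which [5] inserts the linearized state. That equation forces $\ell(k,p)=\Gamma(DS(\bar u)(0,k))$. So (14) gives the only possible value at the adjoint state, and this value does not depend on $R$ or $\chi_i$.
- If $(g,p)_V=\int_QgP$ for all $g\in V$, with some $P\in L^2(H^1)$, then (14) is the familiar boundary integral $\ell(k,p)=m\int_\Sigma kP/T^2$. Indeed, integration by parts gives
$$(L_{22}\eta_i,p)_V=\int_Q\Big(P\,\partial_t\eta_i+m\nabla\frac{\eta_i}{T^2}\cdot\nabla P\Big)-m\int_\Sigma\frac{kP}{T^2},$$
and the integral over $Q$ tends to zero by (13) and the shrinking supports. We neither need nor assert that such a $P$ exists.

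We can now state Theorem 1 of [5].

**Theorem 1.** *Under the assumptions of Sections 1 and 2, let $(v,w)$ be a local solution of (CP) with state $(\phi,T)$, and suppose that (S) holds. Then there are finite signed Radon measures $\mu,\nu$ on $\overline Q$ and an adjoint state $(q,p)\in V_\sharp^2\subset V\times V$ such that the state equations (1)–(4), the adjoint equation (12) and condition $(*)$ hold, and*

$$\alpha_3(v,h-v)_{L^2(Q)}+(h-v,p)_V+\alpha_4(w,k-w)_{L^2(\Sigma)}+\ell(k-w,p)\ge0$$

*for all $(h,k)\in\mathcal U_{\rm ad}$, with $\ell$ given by (14). The measures determine $(q,p)$ uniquely. Their parts $\mu^-,\mu^+,\nu^-,\nu^+$ are carried by $\{T=K_1\}$, $\{T=K_2\}$, $\{\phi=K_3\}$, $\{\phi=K_4\}$, respectively.*

*Proof.* The measures and the adjoint state were constructed above. For $u=(h,k)\in\mathcal U_{\rm ad}$, (9) says that $Lz(u)=(0,h-v)$, with Robin datum $k-w$. So (15) gives
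$$\Gamma(z(u))=(h-v,p)_V+\ell(k-w,p),$$
and (11) is the asserted inequality.

Finally, let $\chi\ge0$ be continuous with compact support in the relatively open set $\{T<K_2\}$. For small $\varepsilon>0$ we may take $(\zeta,\eta)=(\phi,T+\varepsilon\chi)$ in $(*)$, which gives $\int\chi\,d\mu\le0$. Thus $\mu^+$ vanishes on $\{T<K_2\}$. The other three cases are identical. □
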